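# Approximation Thresholds for Maximum Duo-Preservation in Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem obtained from MAX DUO-PRESERVATION STRING MAPPING when the two strings are replaced by lettered graphs of maximum degree $\Delta$. Without letters, this is MAXIMUM COMMON EDGE SUBGRAPH. First, assuming the Unique Games Conjecture, we prove that for every $\Delta\ge3$ and $\varepsilon>0$ it is NP-hard, under randomized reductions, to tell whether two $\Delta$-regular graphs share a fraction at least $1-\varepsilon$ or at most $2/\Delta+\varepsilon$ of their edges. Then we show that $2/\Delta$ is the exact threshold for almost isomorphic graphs: a randomized polynomial algorithm preserves a fraction tending to $2/\Delta$ as $\varepsilon\to0$, over any alphabet. Finally, we give a randomized $(\Delta/2+O(\Delta^{2/3}))$-approximation for arbitrary instances. It applies to weighted CONSTRAINED MAXIMUM INDUCED SUBGRAPH whenever each row interacts with at most $\Delta$ other rows, whatever the size of the grids. For that problem, ratio $\Delta/2-\varepsilon$ is NP-hard under randomized reductions for every $\Delta\ge3$, without the conjecture.

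**Keywords:** Polynomial approximation, Duo-Preservation, Maximum Common Edge Subgraph, Robust Graph Isomorphism, Constrained Maximum Induced Subgraph.

## 1 Introduction

A basic way to compare two biological structures is to map one onto the other while keeping as many adjacencies as possible. For genomes, this gives MAX DUO-PRESERVATION STRING MAPPING (MPSM) [4], where a *duo* is a pair of consecutive letters. Boria, Kurpisz, Leppänen and Mastrolilli [3] proved that MPSM is APX-hard and 4-approximable, and the ratio was later reduced to $2+\varepsilon$ [5].

Both [4] and [3] also study a generalization, CONSTRAINED MAXIMUM INDUCED SUBGRAPH (CMIS), in which a letter with $k$ occurrences becomes a $k\times k$ grid. Their guarantees for CMIS depend on $k$, and [3] exhibits an integrality gap of $k$ as evidence that rounding cannot remove this dependence. It is therefore natural to ask which feature of strings permits a constant ratio, and what is lost on sparse structures such as molecules or contact maps. A string is a path, so we take the degree as the parameter.

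**Definition 1.** MAX DUO-PRESERVATION GRAPH MAPPING (MPGM):

- **Instance:** two $n$-vertex graphs $G$ and $H$ with a letter on each vertex, each letter occurring equally often in both.
- **Solution:** a *proper* mapping, that is, a letter-preserving bijection $\pi:V(G)\to V(H)$.
- **Objective:** maximizing the number of edges of $G$ that $\pi$ maps to edges of $H$.

We write OPT for the optimum, and $\Delta$-MPGM when both graphs have maximum degree at most $\Delta$. Edges may be oriented, in which case $\pi$ must respect the orientation. MPSM is the case of two directed paths.

With a single letter, MPGM is MAXIMUM COMMON EDGE SUBGRAPH, for which Kann [6] obtained ratio $\Delta+1$. For fixed $k$, ratio $O(\Delta\log\log\Delta/\log\Delta)$ is known [2]. Makarychev, Manokaran and Sviridenko [12] gave an $O(\sqrt n)$-approximation for the more general quadratic assignment problem. They also proved a $1-\varepsilon$ versus $\varepsilon$ hardness for approximate isomorphism under the Unique Games Conjecture (UGC), which does not address a prescribed degree.

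The almost isomorphic case is of special interest, since exact isomorphism is polynomial in bounded degree [11]. Under the random 3XOR hypothesis, O'Donnell, Wright, Wu and Zhou [15] proved that fractions $1-\varepsilon$ and $1-\varepsilon_0$ are hard to distinguish, for some small constant $\varepsilon_0$. For binary constraint satisfaction problems of large degree $\Delta$, the threshold is known to be $(1+o(1))\Delta/2$ [10,13]. Those instances have no injectivity constraint and do not consist of two similar graphs.

Our results are the following.

- **Hardness (Section 2).** Under the UGC, for every $\Delta\ge3$, it is hard to preserve $(1+\varepsilon)n$ edges of two almost isomorphic $\Delta$-regular graphs, even without letters. This is barely more than a spanning tree.
- **Almost isomorphic graphs (Section 3).** One can preserve a fraction of the edges arbitrarily close to $2/\Delta$. Under the UGC this determines the threshold in every degree $\Delta\ge3$. For cubic graphs it is $2/3$.
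- **Arbitrary instances (Section 4).** Ratio $\Delta/2+O(\Delta^{2/3})$ is achievable for $\Delta$-MPGM, and for weighted CMIS whose rows interact with degree at most $\Delta$. The leading term is optimal, under the UGC for the former and without it for the latter.

All algorithms and reductions are randomized, and guarantees hold in expectation. On arbitrary instances the bounds match only asymptotically in $\Delta$, and we do not improve the ratio for strings.

The reduction combines two known ideas: random sparsification [10], and the comparison of a homogeneous with an inhomogeneous linear system on a robustly asymmetric random graph [15]. Two new arguments make them work in degree 3 without any loss. One reveals a spanning forest before the other edges. The other shows that a common subgraph with many cycles either respects the underlying random graph or would allow many of its edges to be predicted.

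## 2 Hardness of Approximation

### 2.1 Preliminaries

A *game* has two sets of variables $U$ and $W$, a set $\Gamma$ of $q$ labels, and a multiset $C$ of constraints. A constraint joins some $u\in U$ to some $w\in W$ and lists the allowed pairs of labels. Every variable occurs in a constraint. The *value* of the game is the largest fraction of constraints satisfied by a labelling.

A game is *2-to-2* if, in every constraint, each label on either side is compatible with at most two labels on the other. It is a *translation game* if $\Gamma$ is an abelian group and each constraint $c$ reads $\mu(w)-\mu(u)=t_c$. Translation games are 2-to-2. We use two statements.

- **(A)** For every $\delta>0$ there is a finite abelian group $\Gamma$ for which it is NP-hard to distinguish translation games of value at least $1-\delta$ from those of value at most $\delta$.
- **(B)** For every $\delta>0$ there is $q$ for which the same distinction is NP-hard for 2-to-2 games with $q$ labels.

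Statement (A) follows from the UGC [7] by [8], after taking a bipartite double cover and replacing weights by multiplicities. A proof of the UGC was recently given in the preprint [16], but we keep the assumption explicit. Statement (B) is a theorem [9].

**Theorem 1.** *Assume the UGC. For every $\Delta\ge3$ and $\varepsilon>0$, it is NP-hard under randomized reductions to distinguish the following cases, given two undirected $\Delta$-regular $n$-vertex graphs over a single letter:*
$$\mathrm{OPT}\ge(1-\varepsilon)\frac{\Delta n}{2}\qquad\text{and}\qquad \mathrm{OPT}\le(1+\varepsilon)n .$$

We first associate a random graph $B$ with a game. Let $N\ge|C|$ and $M=N|C|$. Below, $\Delta$, $q$ and the accuracy parameters are constants, and asymptotic notation refers to $N\to\infty$, uniformly in the game.

A variable occurring in $d$ constraints gets $Nd$ *copies*. These $2M$ copies are the vertices of $B$. For each colour $i\in[\Delta]$ and each constraint, create $N$ *slots*. Independently for each colour $i$ and variable $z$, choose a uniformly random bijection between the copies of $z$ and the slots of colour $i$ whose constraint involves $z$.

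Each slot thus receives two endpoints and becomes an edge, which inherits its colour and its constraint. The multigraph $B$ is bipartite, and each vertex has exactly one edge of each colour.

*Remark 1.* Fix a set $Z$ of slots and reveal the endpoints of all other slots. Let $Z_{i,z}$ be the set of slots in $Z$ that have colour $i$ and involve $z$. Exactly $|Z_{i,z}|$ copies of $z$ still lack an edge of colour $i$. They are matched uniformly to $Z_{i,z}$, independently for different pairs $(i,z)$.

For a constant $g\ge2$, let $B_0$ be obtained from $B$ by deleting every edge that lies on a cycle of length at most $g$. Parallel edges count as a cycle of length 2. In $B_0$, every non-backtracking walk of length at most $g$ is a path.

### 2.2 Properties of the Random Graph

**Lemma 1.** *With probability $1-o(1)$, only $o(M)$ edges are deleted.*

*Proof.* Explore the neighbourhood of radius $g$ of a given slot, revealing one endpoint at a time. There are $O(1)$ steps, and each new endpoint is uniform among at least $N-O(1)$ copies. A vertex is therefore reached twice with probability $O(1/N)$. Markov's inequality concludes. □

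The *cycle rank* of a graph is the number of edges outside a spanning forest. It is at least the number of edges minus the number of vertices.

**Lemma 2.** *For every $\gamma\in(0,1)$ there is $\delta>0$, depending only on $\gamma$ and $\Delta$, with the following property. Suppose that the game is 2-to-2, has value at most $\delta$, and that $g\ge2\log_2q$. Then, with probability $1-o(1)$, for every labelling of $V(B)$ the satisfied edges of $B_0$ form a graph of cycle rank less than $\gamma M$.*

*Proof.* Suppose that some labelling violates the conclusion. Each component of its satisfied graph that contains a cycle has more than $g$ vertices, so there are at most $2M/g$ such components. Choose a root and a spanning tree in each. Let $T$ be the set of tree slots, and let $Z$ be a set of $h=\lceil\gamma M\rceil$ satisfied slots outside $T$.

The labels on the trees are determined by the root labels and one bit per vertex, which chooses between the at most two labels compatible with that of its parent. Call *certificate* the data formed by $Z$, $T$, the roots, their labels and these bits. The number of certificates is at most
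$$2^{\Delta M}\cdot2^{\Delta M}\cdot2^{2M}\cdot q^{2M/g}\cdot2^{2M}\le2^{(2\Delta+5)M}.$$

Fix a certificate and reveal all slots outside $Z$. If $T$ is not a forest with one root per tree, or if the labels cannot be propagated, the certificate fails. Otherwise propagate them, and give a default label to the other vertices. The labelling is now fixed, and we bound the probability that it satisfies all of $Z$.

Let $P_{i,z}$ be the empirical distribution of the labels on the copies of $z$ that lack an edge of colour $i$. It is arbitrary if there are none. Suppose there are $j$ such copies, $j_a$ of which have label $a$. By Remark 1, a given sequence of labels appears on $Z_{i,z}$ with probability either zero or
$$\frac{\prod_aj_a!}{j!}\le \mathrm e^{\,j}\prod_a\Big(\frac{j_a}{j}\Big)^{j_a}.$$
Hence, at the cost of a factor $\mathrm e^{2h}$, we may draw all $2h$ endpoint labels independently from the distributions $P_{i,z}$. Let $\theta_\sigma$ be the probability that slot $\sigma$ is then satisfied.

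For fixed $i$, labelling each variable $z$ according to $P_{i,z}$ satisfies at most $\delta|C|$ constraints in expectation. Each constraint has $N$ slots of each colour, so $\sum_{\sigma\in Z}\theta_\sigma\le\Delta\delta M$. By the inequality of arithmetic and geometric means, the certificate succeeds with probability at most
$$\mathrm e^{2h}\prod_{\sigma\in Z}\theta_\sigma\le\Big(\frac{\mathrm e^2\Delta\delta}{\gamma}\Big)^{h}.$$
Choose $\delta$ so that $(\mathrm e^2\Delta\delta/\gamma)^\gamma\le2^{-2\Delta-6}$. The union bound is then at most $2^{-M}$. □

The next property says that a few pairs of vertices cannot help to recover many hidden edges. A *predictor of length $\lambda$* consists of a set $Z$ of slots, a list of $\rho$ ordered pairs of vertices called *anchors*, and a set of *instructions*.

An instruction specifies an anchor $(a_1,a_2)$ of the list, a number $j\in[q]$, a colour $i$, and three colour sequences $\omega_0,\omega_1,\omega_2$ of length at most $\lambda$. It is executed in $B-Z$ as follows.

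1. Follow $\omega_0$ from $a_1$. Let $(b_1,b_2)$ be the $j$th anchor whose first component is the vertex reached.
2. Follow $\omega_1$ from $a_2$, and $\omega_2$ from $b_2$. Output an edge of colour $i$ between the two vertices reached.

The predictor is *correct* if every instruction can be executed and the outputs are exactly the coloured edges of $Z$.

**Lemma 3.** *For all constants $\lambda$ and $\eta>0$, with probability $1-o(1)$ there is no correct predictor of length $\lambda$ with $|Z|\ge8\rho+\eta M$.*

*Proof.* Fix $h=|Z|\le\Delta M$ and $\rho$ with $h\ge8\rho+\eta M$. There are $O(\rho)$ possible instructions. The number of predictors is thus at most
$$2^{\Delta M}(2M)^{2\rho}\,2^{O(\rho)}\le2^{O(M)}M^{h/4}.$$

Fix one of them and reveal the slots outside $Z$, which determines its output. Reveal also the endpoints of the slots of $Z$ on the side of $U$. Since a vertex has one edge of each colour, at most one assignment of the remaining endpoints makes the predictor correct. By Remark 1, the multinomial theorem and $|W|\le|C|\le\sqrt M$, its probability is
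$$\prod_{i\in[\Delta],\,w\in W}\frac1{|Z_{i,w}|!}\le\frac{(\Delta|W|)^h}{h!}\le M^{-h/2}\,\frac{(\Delta M)^h}{h!}\le \mathrm e^{\Delta M}M^{-h/2}.$$
Summing over predictors, $h$ and $\rho$ gives at most $2^{O(M)}M^{-\eta M/4}=o(1)$. □

### 2.3 Rigidity of Common Subgraphs

A *projection* of a graph $F$ is a homomorphism $F\to B_0$ that is injective on the edges at each vertex, and at most $q$-to-one on vertices and on edges. It maps non-backtracking walks to non-backtracking walks. In particular, a graph with a projection has girth greater than $g$.

A *thread* is a path whose ends have degree at least 3 and whose inner vertices have degree 2. Call $F$ *$\ell$-branching* if it has minimum degree at least 2 and its edges are partitioned into threads of length at most $\ell$.

**Lemma 4.** *For all $\gamma>0$, $\ell$ and $q$ there is $\lambda\ge 3\ell$ such that, if $g\ge\lambda$, the following holds with probability $1-o(1)$. For every $\ell$-branching graph $F$ with two projections $\varphi_1,\varphi_2$, at most $\gamma M$ edges of $F$ have an endpoint at which $\varphi_1$ and $\varphi_2$ differ.*

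*Proof.* Put $\kappa=\gamma/(2\Delta\ell)$. For an integer $s$, let $\lambda=(2s+3)\ell$ and $K=q(4\lambda+1)$. As $K$ is linear in $s$, we can fix $s$ with $16qK2^{-s}\le\kappa/12$. Assume the conclusion of Lemma 3 for $\lambda$ and $\eta=\kappa/(4K)$.

A thread $Q$ is *faithful* if $\varphi_1=\varphi_2$ on all its vertices. It is *useful* if it has an edge $f$ such that $\varphi_2(f)$ is not an edge of $\varphi_1(Q)$.

If $Q$ is neither, the two projections map it onto the same path in opposite directions. Let $x$ be an end of $Q$, and let $Q'$ be another thread at $x$. The paths $\varphi_1(Q')$ and $\varphi_2(Q')$ leave $\varphi_1(Q)$ from its two different ends. Together with $\varphi_1(Q)$ they form a non-backtracking walk of length at most $3\ell$, hence a path. They are thus disjoint, and $Q'$ is useful.

A thread meets at most $2\Delta-2$ others, so the number of unfaithful threads is at most $2\Delta$ times the number of useful ones. It remains to prove that at most $\kappa M$ threads are useful. Suppose otherwise. We build a predictor that contradicts Lemma 3.

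Let $Q$ be useful, fix an edge $f$ as above, and put $f^*=\varphi_2(f)$. Consider $Q$ together with all non-backtracking walks that leave one of its ends and traverse $s+1$ further threads. As $g\ge\lambda$, they form a tree of diameter at most $\lambda$, on which both projections are injective. At most one edge of this tree is mapped to $f^*$ by $\varphi_1$, and that edge is not in $Q$. At least two branches start at each end of $Q$, so at each end we can choose a branch that avoids this edge. Each chosen branch has at least $2^s$ leaves.

Select each vertex of $F$ independently with probability $2^{-s}$, and let $\rho$ be the number selected. Call $Q$ *anchored* if both chosen branches have a selected leaf. This has probability at least $(1-1/\mathrm e)^2>1/3$. Let $A$ be the number of anchored threads. Since $|V(F)|\le2qM$,
$$\mathbb E[A-8K\rho]\ge\frac{\kappa M}3-16qK2^{-s}M\ge\frac{\kappa M}4 .$$
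Fix a selection with $A\ge8K\rho+\kappa M/4$. The anchors are the pairs $(\varphi_1(v),\varphi_2(v))$ for the selected vertices $v$. At most $q$ of them have the same first component.

For an anchored thread $Q$, take a selected leaf in each chosen branch, say $a$ and $b$, and the tree path from $a$ to $b$. This path contains $f$. Let $\omega_0$ be the colour sequence of its image under $\varphi_1$. Let $\omega_1$ and $\omega_2$ be the colour sequences of the images under $\varphi_2$ of its two parts, from $a$ to $f$ and from $b$ to $f$, both excluding $f$. These define an instruction that outputs $f^*$. It traverses at most $2\lambda$ edges of $B$, none of which is $f^*$.

At least $A/q$ distinct edges $f^*$ arise, and we keep one instruction for each. Draw an arc from one such edge to another if the instruction of the former traverses the latter. Out-degrees are at most $2\lambda$, so the underlying graph has average degree at most $4\lambda$. It therefore has an independent set $Z$ with
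$$|Z|\ge\frac{A}{q(4\lambda+1)}\ge8\rho+\eta M .$$
The instructions for the edges of $Z$ can all be executed in $B-Z$. They form a correct predictor, a contradiction. □

### 2.4 The Reduction

*Proof of Theorem 1.* Assume $\varepsilon<1$. Let $\gamma=\varepsilon/3$ and $\ell=\lceil1/\gamma\rceil$. Take $\delta\le\gamma$ as in Lemma 2, then $\Gamma$ as in (A), then $\lambda$ as in Lemma 4. Let $g\ge\max(\lambda,2\log_2q)$. Given a translation game, sample $B$ with $N$ the maximum of $|C|$ and a large constant.

Both $G$ and $H$ have the $n_0=2qM$ *main vertices* $(x,a)\in V(B)\times\Gamma$. Let $xy$ be an edge of $B_0$ with constraint $c$, where $x$ is on the side of $U$. For every $a\in\Gamma$, put
$$(x,a)(y,a)\in E(G)\qquad\text{and}\qquad(x,a)(y,a+t_c)\in E(H).$$

To restore regularity, do the following in both graphs for each deleted edge $xy$ and each $a\in\Gamma$. Add a new copy of $K_{\Delta+1}$ minus an edge, and join its two vertices of degree $\Delta-1$ to $(x,a)$ and $(y,a)$ respectively. Both graphs are now simple and $\Delta$-regular. By Lemma 1 we may assume that $o(n_0)$ vertices were added, so $n=(1+o(1))n_0$.

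*Completeness.* Let $\mu$ satisfy a fraction $1-\delta$ of the constraints. For a copy $x$ of a variable $z$, map $(x,a)$ to $(x,a+\mu(z))$. Map the added vertices to themselves. All $q$ edges above a satisfied edge of $B_0$ are preserved, so
$$\mathrm{OPT}\ge q\big((1-\delta)\Delta M-o(M)\big)\ge(1-\varepsilon)\Delta n/2 .$$

*Soundness.* Let the game have value at most $\delta$, assume the conclusions of Lemmas 2 and 4, and let $\pi$ be any bijection. Let $F_0$ be the graph of preserved edges on the main vertices of $G$ whose images are main vertices. It contains all but $o(n)$ of the preserved edges. Let $\varphi_1(v)$ and $\varphi_2(v)$ be the first coordinates of $v$ and $\pi(v)$. Both maps are projections of $F_0$.

As long as possible, delete either a vertex of degree at most 1, or a path of $\ell$ vertices that all have degree 2. The first operation removes no more edges than vertices, and the second removes at most one more. The remaining graph $F$, possibly empty, satisfies
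$$|E(F_0)|-|V(F_0)|\le|E(F)|-|V(F)|+n_0/\ell. \tag{1}$$
No component of $F$ is a cycle, because its girth exceeds $\ell$. Hence $F$ is $\ell$-branching.

Let $F^=$ consist of all vertices of $F$ and of those edges at both of whose endpoints $\varphi_1=\varphi_2$. By Lemma 4, it omits at most $\gamma M$ edges of $F$.

For $a\in\Gamma$, label each $x\in V(B)$ by the second coordinate of $\pi(x,a)$, or arbitrarily if this image is not a main vertex. If $(x,a)(y,a)$ is an edge of $F^=$, then its image is an edge of $H$ above $xy$, so this labelling satisfies $xy$. By Lemma 2, the part of $F^=$ in each of the $q$ layers $V(B)\times\{a\}$ has cycle rank less than $\gamma M$. No edge of $F^=$ joins two layers. Consequently
$$|E(F)|-|V(F)|\le\gamma M+q\gamma M\le\gamma n_0 .$$
With (1), this shows that $\pi$ preserves at most $(1+2\gamma)n_0+o(n)\le(1+\varepsilon)n$ edges. □

*Remark 2.* Give $(x,a)$ the letter $x$, and give each added vertex its own letter. The mapping used for completeness remains proper. The same gap therefore holds when each letter occurs at most $k=q$ times, a constant depending on $\Delta$ and $\varepsilon$.

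## 3 An Approximation Algorithm for Almost Isomorphic Graphs

In this section we reach the fraction $2/\Delta$ of Theorem 1.

**Theorem 2.** *For every $\Delta\ge2$ and $\gamma>0$ there are $\varepsilon>0$ and a randomized polynomial algorithm with the following guarantee. Given an instance of $\Delta$-MPGM with $\mathrm{OPT}\ge(1-\varepsilon)m$, where $m=\max(|E(G)|,|E(H)|)$, it preserves at least $(2/\Delta-\gamma)m$ edges in expectation.*

We cut both graphs into connected pieces by the same local rule, and pair isomorphic pieces. Comparing graphs through local partitions is familiar from property testing [14]. Here the alphabet is unbounded, so a neighbourhood may occur too rarely for its random pieces to be similarly distributed in the two graphs. Rare neighbourhoods will therefore share their randomness.

### 3.1 Preliminaries

Let $X$ be the disjoint union of $G$ and $H$ without their isolated vertices. Each graph contributes at most $2m$ vertices. A ball of radius $r$ has at most $\beta(r)=\Delta^{r+1}$ vertices. The *$r$-type* of a vertex is the isomorphism class of its ball of radius $r$, as a rooted induced subgraph with letters and orientations.

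Let $n_\tau(G)$ and $n_\tau(H)$ count the vertices of type $\tau$ in the two parts of $X$. If $\mathrm{OPT}\ge(1-\varepsilon)m$, then for $r\ge1$,
$$\sum_{r\text{-types }\tau}|n_\tau(G)-n_\tau(H)|\le8\varepsilon\beta(r)m. \tag{2}$$
Indeed, fix an optimal $\pi$. At most $4\varepsilon m$ vertices of $G$ are endpoints of an unpreserved edge of $G$, or are mapped to endpoints of an unpreserved edge of $H$. Every vertex at distance more than $r$ from these has the same $r$-type as its image.

A vertex is *$(r,D)$-rare* if at most $D$ vertices of $X$ have its $r$-type.

*Remark 3.* Rarity persists when $r$ or $D$ increases. Moreover, a neighbour $v$ of an $(r,D)$-rare vertex $u$ is $(r+1,\Delta D)$-rare, because every vertex with the $(r+1)$-type of $v$ has a neighbour with the $r$-type of $u$.

### 3.2 Preserving a Fraction Close to $2/\Delta$

*Proof of Theorem 2.* Assume $\gamma<1$, and let $p=\gamma/(11\Delta)$ and $J=\lceil1/p\rceil$. Starting from $r_0=0$ and $D_0=1$, define
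$$R_j=\lceil D_j/p^2\rceil,\qquad s_j=D_j\beta(R_j)+R_j,\qquad r_{j+1}=r_j+s_j,$$
$$D_{j+1}=\max\Big(\Delta D_j,\ \big\lceil4^{\beta(s_j)+1}\beta(2s_j)/p^2\big\rceil\Big).$$
Set $\varepsilon=p/(8\beta(r_J))$. All these numbers are constants.

Let $Y_j$ be the set of $(r_j,D_j)$-rare vertices. These sets increase with $j$, so we can find $j<J$ with $|Y_{j+1}\setminus Y_j|\le4pm$. Write $r,D,R,s$ for $r_j,D_j,R_j,s_j$. The algorithm is as follows.

1. Obtain $X'$ by deleting the edges between $Y_j$ and its complement.
2. Draw independent uniform *marks* in $[0,1]$: one for each $r$-type occurring in $Y_j$, shared by all vertices of that type, and one for each vertex outside $Y_j$. A vertex with mark at most $p$ is a *centre*.
3. Every component of $X'$ with at most $R$ vertices is a *piece*. In the other components, each vertex within distance $R$ of a centre takes as its colour the smallest mark among its nearest centres. The connected components of the colour classes are pieces, and uncoloured vertices are discarded.
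4. Pair as many pieces of $G$ as possible with isomorphic pieces of $H$, and extend these isomorphisms to a proper mapping.

Only the relative order of the marks and their comparison with $p$ matter. A colour class has at most $D\beta(R)$ vertices, so pieces have constant size. The algorithm thus runs in polynomial time.

*Edges inside pieces.* By Remark 3, each deleted edge has an endpoint in $Y_{j+1}\setminus Y_j$. Hence at most $4\Delta pm$ edges are deleted.

A shortest path from a coloured vertex to a nearest centre with its colour is monochromatic. Every coloured piece therefore contains a centre. The expected number of centres in $G$ is at most $2pm$.

In a component with more than $R$ vertices, a ball of radius $R$ contains more than $R$ vertices, and thus at least $R/D\ge1/p^2$ independent marks. A vertex is discarded with probability at most $(1-p)^{1/p^2}\le p$. So at most $2pm$ vertices of $G$ are discarded in expectation.

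Give each vertex $v$ the weight $\deg_{X'}(v)/\Delta\le1$. A piece that is a small component has at least as many edges as its weight. A coloured piece is connected, so it has at least its weight minus one. Since $\varepsilon\le p$, the expected number of edges inside the pieces of $G$ is at least
$$\frac2\Delta\big((1-\varepsilon)m-4\Delta pm\big)-4pm\ge\Big(\frac2\Delta-13p\Big)m. \tag{3}$$

*Unpaired pieces.* Let $t(v)$ be the isomorphism class of the piece containing $v$, or a special symbol if $v$ is discarded. It is determined by the marked ball of radius $s$ around $v$ in $X'$. Without its marks, this ball is determined by the $r_{j+1}$-type of $v$ in $X$, because membership in $Y_j$ depends only on the $r$-type.

For an $r_{j+1}$-type $\tau$, let $n_{\tau,t}(G)$ count the vertices $v$ of $G$ of type $\tau$ with $t(v)=t$, and likewise for $H$. Put $n_\tau=n_\tau(G)+n_\tau(H)$ and
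$$d_\tau=\sum_t|n_{\tau,t}(G)-n_{\tau,t}(H)|.$$
The unpaired pieces of $G$ contain at most $\sum_\tau d_\tau$ vertices. There are three kinds of types.

- *The vertices of type $\tau$ lie in $Y_j$.* All marks in their components of $X'$ are attached to types. So $t(v)$ is the same for all of them, and $d_\tau=|n_\tau(G)-n_\tau(H)|$.
- *They lie in $Y_{j+1}\setminus Y_j$.* Here $d_\tau\le n_\tau$, and these types contribute at most $4pm$ in total.
- *They lie outside $Y_{j+1}$.* Then $n_\tau>D_{j+1}$, and the marks in their components are independent. The variables $t(v)$ have a common distribution with at most $2^{\beta(s)}$ values, and are independent for vertices at distance more than $2s$. Each count $n_{\tau,t}(G)$ or $n_{\tau,t}(H)$ thus has variance at most $\beta(2s)n_\tau$. By the choice of $D_{j+1}$,
$$\mathbb E\,d_\tau\le|n_\tau(G)-n_\tau(H)|+2\cdot2^{\beta(s)}\sqrt{\beta(2s)n_\tau}\le|n_\tau(G)-n_\tau(H)|+pn_\tau .$$

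By (2) and the choice of $\varepsilon$, we get $\mathbb E\sum_\tau d_\tau\le pm+4pm+4pm=9pm$. The unpaired pieces therefore contain at most $9\Delta pm/2$ edges in expectation. Subtracting this from (3) leaves at least $(2/\Delta-11\Delta p)m=(2/\Delta-\gamma)m$ preserved edges. □

## 4 Results on CONSTRAINED MAXIMUM INDUCED SUBGRAPH

We now remove the promise that the graphs are almost isomorphic. We work with a weighted form of the problem of [4,3], in which edges inside a grid are also allowed.

**Definition 2.** WEIGHTED CONSTRAINED MAXIMUM INDUCED SUBGRAPH:

- **Instance:** a graph with nonnegative edge weights $w$, whose vertices, called *cells*, are arranged in disjoint square grids.
- **Solution:** a set containing at most one cell of each *line*, a line being a row or a column of a grid.
- **Objective:** maximizing the weight of the induced subgraph.

Edges within a line are useless and are removed. The *row graph* has a vertex for each row, two rows being adjacent if some edge joins their cells.

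An instance of MPGM gives one grid per letter, whose rows are the occurrences of the letter in $G$ and whose columns are its occurrences in $H$. Two cells are adjacent if choosing both preserves an edge. The row graph is then a subgraph of $G$.

### 4.1 A $(\Delta/2+O(\Delta^{2/3}))$-Approximation

**Theorem 3.** *There is a randomized polynomial $(\Delta/2+O(\Delta^{2/3}))$-approximation for weighted CMIS with row graph of maximum degree $\Delta$, for grids of any size.*

*Proof.* Let $d=\max(\lceil\Delta/2\rceil,1000)$. Using an Euler tour, orient the row graph so that all out-degrees are at most $d$. Orient each edge between cells accordingly, writing $u\to v$.

We use the Adams–Johnson relaxation [1], with a variable $x_v$ for each cell and a variable $y_{uv}=y_{vu}$ for each edge:
$$\begin{array}{lll}
\text{Max}&\displaystyle\sum_{u\to v}w_{uv}y_{uv}\\
\text{s.t.}&\displaystyle\sum_{v\in L}x_v\le1&\text{for each line }L,\\
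&\displaystyle\sum_{u\in L}y_{uv}\le x_v&\text{for each line }L\text{ and cell }v,\\
&x,y\ge0 .
\end{array}\tag{4}$$
Every feasible set of cells gives a solution of (4) with the same value.

As in [12], we fix some cells at random and complete the solution by a matching. The point is that only a small fraction need be fixed. Let $p=d^{-1/3}$.

1. Each row independently *selects* at most one of its cells, cell $v$ with probability $px_v$.
2. A selected cell is *kept* if no other cell of its column is selected. A cell is *free* if neither its row nor its column contains a selected cell.
3. Weigh each free cell by the total weight of its edges to kept cells. By bipartite matching, find a maximum-weight set of free cells in distinct rows and columns. Return it together with the kept cells.

The output is feasible. For $u\to v$, put $z_{uv}=y_{uv}/(pd\,x_v)$ if $v$ is selected, and $z_{uv}=0$ otherwise. Then $\mathbb E z_{uv}=y_{uv}/d$. Define the load of a line $L$ by
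$$S_L=\sum_{u\in L}\ \sum_{v:\,u\to v}z_{uv}.$$

The out-neighbours of a cell $u$ lie in at most $d$ rows, so (4) gives $\sum_{v:\,u\to v}y_{uv}\le d\,x_u$. Hence $\mathbb ES_L\le1$. Grouping the terms of $S_L$ by the row of $v$ expresses it as a sum of independent variables, each in $[0,1/(pd)]$ by (4). The sum of their variances is thus at most $1/(pd)$. Conditioning on the selection of a cell $v$ affects only one of these variables, so
$$\mathbb E\big[(S_L-1)^+\ \big|\ v\text{ selected}\big]\le\frac1{pd}+\frac1{\sqrt{pd}}\le2p. \tag{5}$$

Let $S'_u$ be the maximum of 1 and the loads of the two lines through $u$. Put $z'_{uv}=z_{uv}/S'_u$ if $v$ is kept and $u$ is free, and $z'_{uv}=0$ otherwise. The values $\sum_vz'_{uv}$ form a fractional matching on the free cells. By integrality of the bipartite matching polytope, the output has weight at least $\sum_{u\to v}w_{uv}z'_{uv}$.

Condition on the selection of $v$. Each of the following has probability at most $p$: another selection in the column of $v$, a selection in the row of $u$, and a selection in the column of $u$. Also, $1/\max(1,a,b)\ge1-(a-1)^+-(b-1)^+$. With (5), we obtain
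$$\mathbb E z'_{uv}\ge(1-3p-4p)\,\frac{y_{uv}}d .$$
The ratio is therefore at most $d/(1-7d^{-1/3})=\Delta/2+O(\Delta^{2/3})$. □

Only the orientation was used. In particular, the ratio is constant whenever the row graph is planar, whatever its degrees. Combining Theorems 1 and 3 gives the threshold for arbitrary instances.

**Corollary 1.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The infimum of the ratios achievable for $\Delta$-MPGM in randomized polynomial time lies between $\Delta/2$ and $\Delta/2+O(\Delta^{2/3})$, for every $\Delta\ge3$. The same holds for MAXIMUM COMMON EDGE SUBGRAPH in graphs of maximum degree $\Delta$.*

### 4.2 Hardness of CMIS without the Conjecture

For large $\Delta$, a lower bound of $(1-o(1))\Delta/2$ for CMIS follows from [13]. Lemma 2 gives the bound $\Delta/2$ in every degree.

**Proposition 1.** *For every $\Delta\ge3$ and $\varepsilon>0$ there is $k$ such that approximating CMIS within $\Delta/2-\varepsilon$ is NP-hard under randomized reductions. This holds for unweighted instances with $k\times k$ grids, no edge inside a grid, and row graph of maximum degree $\Delta$.*

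*Proof.* Fix a small $\gamma$, take $\delta\le\gamma$ as in Lemma 2, and start from a 2-to-2 game given by (B). Sample $B_0$ with $g\ge\max(2,2\log_2q)$, and let $k=q$. Create one grid for each vertex of $B_0$, and identify the cells of its first row with the labels. For each edge of $B_0$, join the pairs of cells that satisfy its constraint. All other cells are isolated.

The row graph has maximum degree at most $\Delta$, and the optimum is the largest number of edges of $B_0$ satisfied by a labelling. With probability $1-o(1)$, this number is at least $((1-\delta)\Delta-o(1))M$ if the game has value at least $1-\delta$, by Lemma 1. It is at most $(2+\gamma)M$ if the game has value at most $\delta$, by Lemma 2. The gap tends to $\Delta/2$ as $\gamma\to0$. □
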